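# How much can a fast algorithm overfit? Lattice problems determine the smoothed sample complexity of algorithm configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

The amount of data needed to tune an algorithm is usually bounded by counting the ways in which its behavior can change as its parameters vary. The count must be redone for each algorithm. For algorithms that make long sequences of adaptive decisions it is often exponential, and the resulting sample bounds grow polynomially with the input size.

We determine the sample complexity of a whole class of algorithms at once: those that use their parameter-dependent weights only by comparing small integer combinations of them. We assume that the weights carry a little noise, and we allow the performance measure to depend on that noise. Let $R(T,n)$ be the largest dimension in which circuits of size $T$ solve the worst-case shortest independent vectors problem within a factor of $n$. We prove that tuning $d$ parameters to accuracy $\epsilon$, for algorithms with running time $T$ and coefficients at most $n$, takes $\Theta(d\,R(T,n)\log n/\epsilon^2)$ samples, up to polynomial changes in $T$ and $n$. Both directions are unconditional, and the lower bound holds for a one-pass greedy algorithm. For polynomial-time algorithms and constant accuracy, the number of samples per parameter is $\Omega(\log^3 n/\log\log n)$, and it is $O(\log^3 n)$ unless lattice reduction can be substantially improved. It is $n^{o(1)}$ if and only if approximating this lattice problem within polynomial factors is hard.

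## 1 Introduction

Many algorithms make their decisions by adding up weights and comparing the totals. Greedy heuristics, dynamic programs and local search all work this way. The weights are often produced by a scoring rule with tunable parameters. In *data-driven algorithm design*, these parameters are chosen to maximize average performance on a training set of instances [14]. A *generalization guarantee* says how large the training set must be for that average to predict future performance.

Balcan, DeBlasio, Dick, Kingsford, Sandholm and Vitercik [3] gave a general method for proving such guarantees. Suppose that on each instance, $k$ hyperplanes cut a $d$-dimensional parameter space into regions where performance is constant. Their theorem then gives a sample bound of about $d\log k$. For an adaptive algorithm with $n$ weights, $k$ can be exponential in $n$, so the bound is about $dn$.

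This count includes every boundary that the algorithm could test. However, a tiny change in the parameters affects a run only if the algorithm tests a boundary that is extremely close by. On noisy weights, it must therefore *find* two combinations of random numbers that nearly tie. Such combinations exist, but finding them is a computational problem.

We show that the difficulty of this problem determines how much data is needed, and that it matches the worst-case difficulty of a standard lattice problem. Gupta and Roughgarden [14] asked whether the statistical complexity of an algorithm class has any nontrivial relationship with computational complexity. For the class studied here, the two are equivalent.

### 1.1 Our contributions

We call an algorithm *$(T,n)$-bounded* if it runs in time $T$, has at most $n$ real weights, and accesses them only by testing the signs of integer combinations with coefficients at most $n$. Between tests, it may perform any discrete computation. The weights may be arbitrary Lipschitz functions of the parameters. We assume that they are perturbed by noise, as in smoothed analysis. The performance measure, including any ground-truth solution, may be chosen after the noise is drawn.

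Let $R(T,n)$ be the largest dimension, up to $n$, in which circuits of size $T$ approximate the shortest independent vectors problem (SIVP) within a factor of $n$ on every lattice. Suppose the noise is inverse-polynomial and the Lipschitz constant is polynomial. Our main theorem (Theorem 3.1) says that, for an absolute constant $C$,
$$O\big(d\,R(T^C,n^C)\log n/\epsilon^2\big)$$
samples ensure that average and expected performance differ by at most $\epsilon$ at every parameter setting. Conversely (Theorem 4.1), there is a $(T^C,n^C)$-bounded algorithm for which every learner needs
$$\Omega\big(d\,R(T,n)\log n/\epsilon^2\big)$$
samples. Neither statement uses an unproved assumption. For polynomial-time algorithms and constant accuracy, we obtain the following picture.

| Setting | Samples per parameter |
|---|---|
| No noise, affine weights | $\tilde\Theta(n)$, with the upper bound from [3] |
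| Noise, unconditionally | $\Omega(\log^3 n/\log\log n)$ |
| Noise, if known lattice algorithms are nearly optimal | $O(\log^3 n)$ |
| Noise, if and only if polynomial-factor SIVP is hard | $n^{o(1)}$ |
| Noise, if $\mathsf{NP}\subseteq\mathsf{P/poly}$ | $n^{\Omega(1)}$ |

Under the assumption in the third row, the bound for general $T$ is $O(d\log T\log^2 n/\epsilon^2)$, which is logarithmic in the running time. The last row shows that no counting argument can give a subpolynomial bound for this class without proving $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

**Proof insights.** For the upper bound, fix a parameter setting and suppose that the algorithm often makes a nearly tied comparison. We turn it into a circuit that finds short approximate relations among uniformly random residues, and then into a worst-case lattice algorithm. Hence near ties are rare, and a grid of parameter settings represents all the others.

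For the lower bound, we use a lattice algorithm to simulate a comparison between one weight and a high-precision threshold, using only small coefficients. The simulation needs to know all the weights to the current precision, so we learn them together, one bit at a time. A lattice algorithm for dimension $r$ lets us read about $r\log n$ bits of each parameter.

**Parameterized greedy algorithms.** The lower bound is not confined to algorithms that explicitly run lattice reduction. The one-pass greedy algorithm for a quadratic objective is as hard to tune as any bounded algorithm (Proposition 4.3).

### 1.2 Additional related research

#### 1.2.1 Prior research

**Distribution-free guarantees.** Besides [3], the main general tool is the theorem of Goldberg and Jerrum [13], refined by Bartlett, Indyk and Wagner [6]. These bounds need neither noise nor hardness. They depend on a count of possible predicates, and can be linear in the running time.

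**Dispersion and smoothed precision.** Gupta and Roughgarden [14] introduced smoothed instances to algorithm configuration. Balcan, Dick and Vitercik [4] showed that learning is possible when discontinuities are *dispersed*. Our step from rare near ties to generalization is an argument of this kind, and what is new is the reason that near ties are rare. Beier and Vöcking [7] bounded the precision needed to identify an optimal solution on smoothed inputs. Erickson, van der Hoog and Miltzow [9] bounded the precision needed by algorithms that have few possible predicates. Our algorithms need not find optimal solutions, and may have exponentially many predicates.

**Lattices and number balancing.** Ajtai [1] and Micciancio and Regev [20] reduced worst-case lattice problems to finding short relations among random group elements. Cyclic versions appear in [8, 10, 23], and Hoberg et al. [15] related worst-case number balancing to lattices. The closest result to our upper bound is by Vafa and Vaikuntanathan [27]. Under a lattice assumption, they show that $n$ random numbers cannot be efficiently partitioned with discrepancy $2^{-\log^{3+\alpha}n}$, for any constant $\alpha>0$. The exponent 3 in our upper bound has the same origin as theirs. Claim 3.4 is a variant of these known reductions, which we prove in the form we need. Our lower bound builds on the classical lattice for finding integer relations [18].

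**Hardness as a resource.** Garg et al. [12] constructed learning problems in which cryptographic hardness enables robustness against efficient adversaries. In our setting the tuning procedure and the adversary are computationally unbounded. Only the algorithm being tuned is efficient.

#### 1.2.2 Recent research

Le, Nguyen and Nguyen [17] and Nguyen and Nguyen [22] give pseudo-dimension bounds for tuning several hyperparameters under semi-algebraic assumptions. Sharma [25] studies the computational cost of finding an empirically optimal configuration. That paper also bounds, unconditionally, the expected number of pieces for the Lasso and for power-mean linkage on smoothed inputs, using the structure of those two methods. We are not aware of an earlier equivalence between the sample complexity of algorithm configuration and a computational hardness assumption.

## 2 Notation and problem statement

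Throughout, $T\ge n$ are integers, $n$ exceeds a sufficiently large absolute constant, and $\log$ has base 2. The number $n$ is a common upper bound on several quantities, so it can be enlarged freely.

We fix a parameter set $\mathcal P\subseteq[0,1]^d$. An instance $x$ has a discrete part $z_x$, which is a bit string, and a weight map $w_x:\mathcal P\to[-n,n]^m$, where $m\le n$. For example, $z_x$ might describe a graph and $w_x(\rho)$ its edge scores. Any random bits used by the algorithm are included in $z_x$.

**Definition 2.1.** A *$(T,n)$-bounded algorithm* is a circuit with at most $T$ gates. Each gate is an input bit of $z$, a constant, a NAND gate, or a *comparison gate*. A comparison gate reads integers $c_0$ and $c=(c_1,\dots,c_m)$ from earlier gates, each in two's complement with $\lfloor\log n\rfloor$ bits. It outputs 1 if and only if $c_0+c\cdot w>0$. The *execution* on $(z,w)$ is the list of all gate values.

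In particular, $\|c\|_1\le n^2$ in every comparison. An ordinary program that makes such comparisons unrolls into a circuit with polynomial overhead.

Each instance also has a score function $U_x(\tau,\rho)\in[0,1]$, defined for all executions $\tau$. It may measure solution quality, running time, or agreement with a ground truth. The *utility* of $\rho$ is $u_\rho(x)=U_x(\tau,\rho)$, where $\tau$ is the execution on $(z_x,w_x(\rho))$. We assume that each coordinate of $w_x$ and each function $U_x(\tau,\cdot)$ is $L$-Lipschitz in the $\ell_\infty$ norm, where $L$ is a positive integer. The utility itself is typically discontinuous in $\rho$.

**Definition 2.2.** Let $1/\sigma$ be a positive integer that is at most $2^T$. A distribution $\mathcal D$ over instances is *$(n,\sigma)$-smooth* if, for every $\rho\in\mathcal P$, the law of $(z_x,w_x(\rho))$ is a mixture of laws of the following form. The string $z$ is fixed, and
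$$w=\sigma(k+\xi),\tag{1}$$
where $k\in\mathbb Z^m$ is fixed and $\xi_1,\dots,\xi_m$ are independent, take values in $[0,n)$, and have densities at most $n$.

For example, an adversary chooses $z_x$ and a weight map. Each weight then receives independent uniform noise from $[0,\sigma]$, and finally the adversary chooses $U_x$. Taking $\sigma=1$ gives the usual model of independent weights with bounded densities. The densities need not be efficiently computable.

**Lattices.** For a lattice $\Lambda\subset\mathbb R^r$ of rank $r$, let $\lambda_i(\Lambda)$ be the least $\ell$ such that $\Lambda$ contains $i$ linearly independent vectors of Euclidean length at most $\ell$. Given a basis of $\Lambda$, the problem $\mathrm{SIVP}_\gamma$ asks for $r$ linearly independent vectors in $\Lambda$ of length at most $\gamma\lambda_r(\Lambda)$. We write $\|B\|$ for the length of the longest vector in a basis $B$, and $\Lambda^*$ for the dual lattice.

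**Definition 2.3.** Dimension $r$ is *$(T,\gamma)$-easy* if a Boolean circuit with at most $T$ gates solves $\mathrm{SIVP}_\gamma$ on every integer basis of dimension $r$ with entries at most $2^{r^2}$ in absolute value. We let $R(T,n)$ be the largest $r\le n$ that is $(T,n)$-easy.

The function $R$ is nondecreasing in both arguments. We use four standard facts.

- **(F1)** Given a basis of $\Lambda$ and $r$ independent vectors in $\Lambda$ of length at most $\ell$, one can compute in polynomial time a basis $B$ with $\|B\|\le\sqrt r\,\ell$ [19, Lemma 7.1].
- **(F2)** Writing a target point in terms of such vectors and rounding its coordinates gives a point of $\Lambda$ within distance $r\ell/2$ of the target [2].
- **(F3)** $\lambda_r(\Lambda)\lambda_1(\Lambda^*)\le r$ [5].
- **(F4)** There is a constant $a\ge1$ such that, for $2\le k\le r$, dimension $r$ is $\big((2^kr)^a,\ \sqrt r\,k^{ar/k}\big)$-easy. This combines block reduction [24], a single-exponential algorithm for shortest vectors [21], and the reduction from SIVP to approximate shortest vectors [19, Chapter 7].

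Fact (F4) implies $R(n,n)=\Omega(\log^2 n/\log\log n)$ (Lemma A.2). The following assumption says that (F4) is optimal up to a logarithmic factor in the exponent. We use it only to evaluate $R$.

**Assumption 2.4.** For $r\le\gamma\le2^{\sqrt r}$, if dimension $r$ is $(T,\gamma)$-easy, then $\log T=\Omega(r/\log\gamma)$.

Recent algorithms such as [11] improve the constants in the exponent and are consistent with this assumption. It implies
$$R(T,n)=O(\log T\log n).\tag{2}$$
Indeed, if $r=R(T,n)$, then either $r<\log^2n$ or the assumption applies with $\gamma=n$.

## 3 Generalization guarantees for efficient algorithms

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Fix a $(T,n)$-bounded algorithm and an $(n,\sigma)$-smooth distribution $\mathcal D$, and let
$$\beta=R(T^C,n^C)\log n+\log(L/\sigma).$$
With probability at least $1-\delta$ over independent $x_1,\dots,x_N\sim\mathcal D$, every $\rho\in\mathcal P$ satisfies
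$$\left|\frac1N\sum_{i=1}^Nu_\rho(x_i)-\mathbb E_{x\sim\mathcal D}[u_\rho(x)]\right|\le\frac4n+O\left(\sqrt{\frac{d\beta+\log(1/\delta)}{N}}\right).$$

We may assume that $n$ is a power of two, at the cost of doubling $n$, $T$ and $C$. Set
$$r=\min\{R(T^C,n^C)+1,\ n\},\qquad q=n^6,\qquad Q=q^r.$$
A comparison is a *close call* if $c\ne0$ and $|c_0+c\cdot w|\le\sigma n^2/Q$. The main step is to show that close calls are rare.

**Lemma 3.2.** Fix $z$, and draw $w$ as in (1). The probability that a $(T,n)$-bounded algorithm makes a close call on $(z,w)$ is at most $1/n$.

*Proof.* First suppose that $r=n$. There are at most $n^{n+1}$ possible comparisons. When $c\neq0$, the variable $c\cdot\xi$ has density at most $n$, so each comparison is a close call with probability at most $2n^3/Q$. Since $Q=n^{6n}$, a union bound finishes this case.

Now suppose that $r<n$ and that a close call occurs with probability greater than $1/n$. We proceed in two steps.

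1. In Claim 3.3, we obtain a circuit that finds short approximate relations modulo $Q$.
2. In Claim 3.4, we use it to show that dimension $r$ is $(T^{O(1)},n^{11})$-easy.

The hidden exponents are absolute constants. For large enough $C$, the second step contradicts $r=R(T^C,n^C)+1$.

**Claim 3.3.** Let $M=n^4$. There is a randomized Boolean circuit $F$ of size $T^{O(1)}$ with the following property. Given independent uniform $a_1,\dots,a_M\in\mathbb Z_Q$, with probability at least $1/(2n)$ it outputs $c\in\mathbb Z^M$ and $e\in\mathbb Z$ such that
$$c\ne0,\qquad\|c\|_1\le n^2,\qquad|e|\le2n^2,\qquad\sum_ic_ia_i\equiv e\pmod Q.\tag{3}$$
Otherwise it reports failure.

*Proof of Claim 3.3.* Let $y_i=\lfloor Q\xi_i\rfloor$, which lies in $X=\{0,\dots,nQ-1\}$. Define a Boolean circuit $F_0$ that takes $y$ as input and simulates the algorithm with weights $\tilde w=\sigma(k+y/Q)$. The values $z$, $k$ and $1/\sigma$ are hardwired. For each comparison, $F_0$ computes the integer
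$$e=\frac Q\sigma(c_0+c\cdot\tilde w)=Q\left(\frac{c_0}\sigma+c\cdot k\right)+c\cdot y.$$
Thus $e\equiv c\cdot y\pmod Q$. The circuit outputs the first pair $(c,e)$ with $c\ne0$ and $|e|\le2n^2$, and fails if there is none. All these numbers have $T^{O(1)}$ bits, so $F_0$ has size $T^{O(1)}$.

The integer $e$ differs from $(Q/\sigma)(c_0+c\cdot w)$ by at most $n^2$. The simulation therefore agrees with the true execution until the first close call, and at that comparison $|e|\le2n^2$. Hence $F_0$ succeeds with probability greater than $1/n$.

We next replace the law $\mu_i$ of $y_i$ by one that a small circuit can sample. Expectations without a subscript are over a uniform point of $X$. The function $\phi_i=(Q/n)\mu_i$ takes values in $[0,1]$, and $\mathbb E[\phi_i]=n^{-2}$. Let $\mathcal F_i$ consist of the constant function 1 and all functions obtained from the success indicator of $F_0$ by fixing every coordinate except the $i$th.

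Apply Lemma A.1 with $\eta=1/(8n^4)$. It gives a function $h_i:X\to[0,1]$, computed by a circuit of size $T^{O(1)}$, such that
$$|\mathbb E[f\cdot(\phi_i-h_i)]|\le\eta\qquad\text{for all }f\in\mathcal F_i.$$
In particular, $\mathbb E[h_i]\ge1/(2n^2)$. Let $\mu_i'$ be the distribution proportional to $h_i$. For $f\in\mathcal F_i$,
$$\left|\mathbb E_{\mu_i'}[f]-\mathbb E_{\mu_i}[f]\right|\le\frac{|\mathbb E[f\cdot(h_i-\phi_i)]|+|\mathbb E[h_i-\phi_i]|}{\mathbb E[\phi_i]}\le\frac1{4n^2}.$$
Replacing the laws one coordinate at a time shows that $F_0$ succeeds with probability at least $3/(4n)$ under $\mu_1'\times\dots\times\mu_m'$.

Finally, $F$ assigns a separate block of $n^3$ input residues to each coordinate $i$. It lifts each residue $a$ in the block to $y=a+jQ$, with a fresh uniform $j\in\{0,\dots,n-1\}$, and accepts $y$ with probability $h_i(y)$. Conditioned on some value being accepted, the first accepted value has law $\mu_i'$. The probability that some block has no accepted value is at most $n\exp(-n/2)\le1/(4n)$.

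The circuit runs $F_0$ on the first accepted values and pads the resulting $c$ with zeros. It succeeds with probability at least $1/(2n)$. ∎

The next claim follows Ajtai's strategy [1, 20], using a finer lattice with a cyclic quotient as in [10].

**Claim 3.4.** If the circuit $F$ exists, then dimension $r$ is $(T^{O(1)},n^{11})$-easy.

*Proof of Claim 3.4.* Let $B=(b_1,\dots,b_r)$ be a basis of an integer lattice $\Lambda$, and let $\lambda=\lambda_r(\Lambda)\ge1$. We show how to halve $\|B\|$ whenever $\|B\|>n^{11}\lambda$.

*A finer lattice.* Set $g_{r+1}=0$ and $g_j=(b_j+g_{j+1})/q$ for $j=r,\dots,1$. Then $\|g_j\|\le2\|B\|/n^6$. Let $\Lambda'\subseteq Q^{-1}\mathbb Z^r$ be the lattice with basis $G=(g_1,\dots,g_r)$.

Since $b_j=qg_j-g_{j+1}$, the lattice $\Lambda$ has index $Q$ in $\Lambda'$, and $g_j\equiv q^{j-1}g_1\pmod\Lambda$. Every $y\in\Lambda'$ therefore satisfies
$$y\equiv\pi(y)g_1\pmod\Lambda$$
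for a unique $\pi(y)\in\mathbb Z_Q$. The map $\pi$ is an efficiently computable homomorphism with kernel $\Lambda$.

*One trial.* Let $s$ be the power of two with $\|B\|/(2n^4)<s\le\|B\|/n^4$. Draw $t_1,\dots,t_M$ independently and uniformly from $Q^{-1}\mathbb Z^r\cap[0,s)^r$. Set
$$y_i=G\lfloor G^{-1}t_i\rfloor,\qquad a_i=\pi(y_i),$$
and run $F$ on $a_1,\dots,a_M$. If it succeeds, output
$$v=\sum_ic_iy_i-eg_1.$$
By (3), $v\in\Lambda$. Since $\|y_i\|\le\sqrt r\,s+2r\|B\|/n^6$ and $r\le n$,
$$\|v\|\le\big(n^{-3/2}+2n^{-3}+4n^{-4}\big)\|B\|\le\|B\|/n.\tag{4}$$

*The effect of a shift.* Let $u\in\Lambda'$ have length at most $r\lambda$. Replacing $t_i$ by $t_i+u$ adds $u$ to $y_i$ and adds $\pi(u)$ to $a_i$. It changes the law of $t_i$ in total variation by at most
$$\|u\|_1/s\le2n^{11/2}\lambda/\|B\|\le\theta,\qquad\text{where }\theta=2n^{-11/2}.$$

By (F2), every residue equals $\pi(u)$ for some such $u$. The law of $a_i$ is thus within $\theta$ of each of its translates, and hence within $\theta$ of their average, which is uniform. A trial therefore succeeds with probability at least $1/(2n)-M\theta$.

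*Linear independence.* Fix a proper linear subspace $H$, and choose $u\in\Lambda\setminus H$ with $\|u\|\le\lambda$. Let $E_i$ be the event that the trial succeeds and $i$ is the first index with $c_i\ne0$. Shifting $t_i$ by $u$ leaves the input to $F$ unchanged and adds $c_iu$ to $v$. Therefore
$$\Pr[E_i,\ v\in H]\le\Pr[E_i,\ v\notin H]+\theta.$$
Summing over $i$ shows that a trial outputs a vector outside $H$ with probability at least
$$\frac12\left(\frac1{2n}-2M\theta\right)\ge\frac1{8n}.$$

*Iteration.* Apply this bound with $H$ equal to the span of the vectors found so far, allowing $n^6$ trials for each new vector. Except with probability $r\exp(-n^5/8)$, we obtain $r$ independent vectors satisfying (4). By (F1), they yield a basis of length at most $\|B\|/2$.

Repeat until $\|B\|\le n^{11}$ or a round fails to produce $r$ independent vectors, and output the current basis. There are $O(r^2)$ rounds, so the output has length at most $n^{11}\lambda$ except with probability $O(r^3)\exp(-n^5/8)$. There are only $2^{O(r^4)}$ inputs, so one choice of the random bits works for all of them. Hardwiring it gives a circuit of size $T^{O(1)}$. ∎

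This completes the proof of Lemma 3.2. ∎

*Proof of Theorem 3.1.* Partition $[0,1]^d$ into cubes of side $\Delta=\sigma/(LQ)$. Choose one point of $\mathcal P$ from each cube that meets $\mathcal P$, and call the resulting set $\mathcal G$. Then $\log|\mathcal G|=O(d\beta)$.

For $\rho'\in\mathcal G$, let $I_{\rho'}(x)$ indicate that the execution on $(z_x,w_x(\rho'))$ contains a close call. Averaging Lemma 3.2 over the mixture in Definition 2.2 gives $\mathbb E[I_{\rho'}]\le1/n$.

Let $\rho\in\mathcal P$ lie in the same cube as $\rho'$. Moving from $\rho'$ to $\rho$ changes each quantity $c_0+c\cdot w$ by at most $n^2L\Delta=\sigma n^2/Q$. If $I_{\rho'}(x)=0$, induction over the gates shows that the two executions are identical. Since $L\Delta\le1/n$, every instance satisfies
$$|u_\rho(x)-u_{\rho'}(x)|\le\frac1n+I_{\rho'}(x).\tag{5}$$

Let $t=\sqrt{\ln(4|\mathcal G|/\delta)/(2N)}$. By Hoeffding's inequality, with probability at least $1-\delta$, the sample means of all the functions $u_{\rho'}$ and $I_{\rho'}$ are within $t$ of their expectations. By (5), the sample means of $u_\rho$ and $u_{\rho'}$ then differ by at most $2/n+t$, and their expectations differ by at most $2/n$. The total error is at most $4/n+2t$. ∎

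The proof uses smoothness only to bound $\mathbb E[I_{\rho'}]$. If the laws in Definition 2.2 are merely within total variation distance $\zeta$ of the required form, the error increases by at most $2\zeta$.

**Corollary 3.5.** The set $\mathcal G$ does not depend on the data, and it has the following properties.

1. For every $(n,\sigma)$-smooth distribution, it contains a parameter setting whose expected utility is within $2/n$ of optimal.
2. Suppose that an adversary adaptively chooses an $(n,\sigma)$-smooth distribution in each of $N\le n$ rounds. With full-information feedback, exponential weights over $\mathcal G$ has expected regret $O(\sqrt{Nd\beta})$ against $\mathcal P$.

*Proof.* The first statement follows by taking expectations in (5). For the second, the regret against $\mathcal G$ is $O(\sqrt{Nd\beta})$. By (5), the best parameter in $\mathcal P$ earns at most $N/n+\max_{\rho'}\sum_iI_{\rho'}(x_i)$ more than the best in $\mathcal G$. Each summand has conditional mean at most $1/n$. By Azuma's inequality, the maximum has expectation at most $N/n+O(\sqrt{Nd\beta})$. ∎

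### Applications of the main theorem

To apply Theorem 3.1, it is enough to bound the running time and the coefficients. In the examples below we use Assumption 2.4, we assume that the weights are smooth, and we take $L$, $1/\sigma$ and $1/\epsilon$ to be polynomial in the input size.

**Multiple sequence alignment.** Consider $\kappa$ sequences of length $\ell$, with parameter-dependent, position-specific substitution and gap scores. A typical pipeline has four stages:

1. It aligns all pairs of sequences.
2. It builds a guide tree by average linkage on the alignment scores.
3. It merges alignments under the sum-of-pairs score.
4. It runs polynomially many rounds of refinement.

Every decision compares sums or averages of scores. After clearing denominators, both $n$ and $T$ are polynomial in $\kappa\ell$. Hence $O(d\log^3(\kappa\ell)/\epsilon^2)$ samples suffice for the whole pipeline. The bound in [3] for progressive alignment, which concerns unperturbed scores, is at least linear in $\kappa\ell$ and exponential in the depth of the guide tree.

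**Local search and combinatorial branch-and-bound.** Suppose that a search performs $S$ steps, each of which takes polynomial time and compares combinations of the original weights with coefficients at most $n$. Examples include exchange heuristics for the traveling salesman problem and branch-and-bound with spanning-tree bounds. By (2), $O(d\log(nS)\log^2n/\epsilon^2)$ samples suffice, even if each decision depends on the entire history of the search.

## 4 A matching lower bound

In this section, the algorithm outputs a bit, and its utility is 1 if that bit equals a ground-truth label and 0 otherwise. A learner sees complete training instances, including their labels. It may output any rule for predicting the label from the rest of an instance. In particular, it need not choose a parameter setting.

**Theorem 4.1.** There is an absolute constant $C$ such that, for all $T\ge n$ and $d\ge1$, some $(T^C,n^C)$-bounded algorithm has the following property. For every $0<\epsilon\le1/24$, there is a family of $(n,1)$-smooth distributions with $\mathcal P=[0,1]^d$ and $L=1$. Any learner that, on each of them, attains expected utility at least $\sup_\rho\mathbb E[u_\rho]-\epsilon$ with probability $2/3$ needs
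$$\Omega\big(d\,R(T,n)\log n/\epsilon^2\big)$$
samples.

### 4.1 Reading many bits with small coefficients

In this section, set
$$r=R(T,n),\qquad m=r-1,\qquad b=\lfloor m\log n\rfloor-3.$$
Lemma A.2 gives $r\ge\log n$, so $b=\Theta(r\log n)$. Comparisons that involve a single weight reveal only $O(\log n)$ of its bits. The next lemma uses the other weights to read $b$ bits, even though those weights are also unknown.

**Lemma 4.2.** There is a $(T^{O(1)},n^8)$-bounded algorithm that computes an integer $a_1\in[1,2^{b+1})$ with the following guarantee. If $w$ is uniform on any axis-parallel unit cube contained in $[0,2]^m$, then $|2^bw_1-a_1|\le1$ with probability at least $7/8$.

*Proof.* Call $w$ *bad* if, for some integer $1\le s\le2^b$, every coordinate of $sw$ is within $1/(2n)$ of an integer. For each $s$, the vector $sw$ is uniform modulo $\mathbb Z^m$. Hence $w$ is bad with probability at most $2^bn^{-m}\le1/8$. We give an algorithm that is correct whenever $w$ is not bad.

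The algorithm maintains a power of two $D$ and an integer vector $a\in[1,2D-1]^m$. The invariant is that the error $\zeta=Dw-a$ satisfies
$$\|\zeta\|_\infty\le1.\tag{6}$$
Initially, $D=1$ and $a=(1,\dots,1)$. We show how to double $D$ while $D<2^b$.

*A lattice of comparisons.* Define
$$\Lambda=\{(c,\ Dc_0+c\cdot a):c\in\mathbb Z^m,\ c_0\in\mathbb Z\}\subseteq\mathbb Z^r.$$
Write $\mathbf 1_i$ for the $i$th standard basis vector of $\mathbb R^m$. The vectors $(\mathbf 1_i,a_i)$ and $(0,D)$ form a basis of $\Lambda$, with entries at most $2^b\le2^{r^2}$. If $v\in\Lambda$ corresponds to $(c_0,c)$, then
$$v\cdot(\zeta,1)=D(c_0+c\cdot w).\tag{7}$$
Thus one comparison tests whether $v\cdot(\zeta,1)$ is positive.

*The lattice has short vectors in all directions.* The dual lattice is
$$\Lambda^*=\{(k-sa/D,\ s/D):k\in\mathbb Z^m,\ s\in\mathbb Z\}.$$
Suppose that a nonzero vector of this form has length less than $1/(4n)$. Then $s\ne0$, since otherwise it would be a nonzero integer vector. Moreover, $|s|<D/(4n)\le2^b$, and (6) gives
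$$\|k-sw\|_\infty\le\|k-sa/D\|_\infty+|s|/D<\frac1{2n}.$$
This would make $w$ bad. Hence $\lambda_1(\Lambda^*)\ge1/(4n)$, and (F3) gives $\lambda_r(\Lambda)\le4n^2$.

The algorithm runs the size-$T$ circuit for $\mathrm{SIVP}_n$ and obtains $r$ independent lattice vectors of length at most $4n^3$. By (F2), it can now find a point of $\Lambda$ within distance $2n^4$ of any target.

*Simulating a threshold.* Let $K=8n^5$. For each $i\le m$ and each $\theta\in\{-1/4,1/4\}$, find $v\in\Lambda$ within distance $2n^4$ of $K(\mathbf 1_i,-\theta)$. By (6),
$$\big|v\cdot(\zeta,1)-K(\zeta_i-\theta)\big|\le2n^4\sqrt r\le K/4.$$
Make the comparison in (7). The answer 1 implies $\zeta_i>\theta-1/4$, and the answer 0 implies $\zeta_i\le\theta+1/4$.

The coefficients are small enough. We have $\|v\|_\infty\le9n^5$, so $|c_j|\le9n^5$ for $j\geq1$, and
$$|c_0|=|v_r-c\cdot a|/D\le9n^5(1+2m)\le n^7.$$
When $w$ is bad, a coefficient may overflow, and the algorithm discards the excess bits.

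*The update.* After making all $2m$ comparisons, double $D$ and update each coordinate as follows.

- If the answer for $\theta=1/4$ is 1, then $\zeta_i\in(0,1]$. Replace $a_i$ by $2a_i+1$.
- Otherwise, if the answer for $\theta=-1/4$ is 0, then $\zeta_i\in[-1,0]$. Replace $a_i$ by $2a_i-1$.
- Otherwise, $\zeta_i\in(-1/2,1/2]$. Replace $a_i$ by $2a_i$.

Each case preserves (6). The range $1\le a_i\le2D-1$ is preserved whether or not $w$ is bad. After $b$ stages, each of size $T^{O(1)}$, the integer $a_1$ is as required. ∎

*Proof of Theorem 4.1.* An unlabeled instance consists of three independent uniform objects: an index $j\in\{1,\dots,d\}$, a vector $\xi\in[0,1)^m$, and a string $z\in\{0,1\}^{b+1}$. Its discrete part is $z$, and its weights are
$$w_x(\rho)=\xi+\rho[j]\,\mathbf 1_1.$$
This is $(n,1)$-smooth, with $L=1$. The algorithm computes $a_1$ by Lemma 4.2. Its output $A_\rho(x)$ is the inner product modulo 2 of $z$ with the binary expansion of $a_1$.

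*Many separated parameter settings.* Let $\Gamma$ be the set of the $2^{b-2}$ multiples of $2^{2-b}$ in $[0,1)$. Each point of $\Gamma^d$ is at Hamming distance less than $d/2$ from at most $2^d|\Gamma|^{d/2}$ points. A maximal set $\mathcal C\subseteq\Gamma^d$ with pairwise distances at least $d/2$ therefore satisfies
$$\log|\mathcal C|\ge d(b-4)/2.$$

Take distinct $\rho,\rho'\in\mathcal C$. With probability at least $1/2$, we have $\rho[j]\ne\rho'[j]$. Given such a $j$, the guarantee of Lemma 4.2 holds at both settings with probability at least $3/4$. The two values of $2^bw_1$ differ by at least 4, so the two values of $a_1$ are then distinct. Their inner products with $z$ differ with probability $1/2$. Hence
$$\Pr_x[A_\rho(x)\ne A_{\rho'}(x)]\ge3/16.\tag{8}$$

*The labels.* Let $\alpha=6\epsilon\le1/4$. For each $\rho^*\in\mathcal C$, define a distribution in which the label equals $A_{\rho^*}(x)$ with probability $1/2+\alpha$. The expected utility of any prediction rule $f$ falls short of that of $\rho^*$ by exactly
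$$2\alpha\Pr_x[f(x)\ne A_{\rho^*}(x)].$$
If this shortfall is at most $\epsilon$, the disagreement probability is at most $1/12<3/32$. By (8), $f$ then determines $\rho^*$.

The unlabeled instance has the same law for every $\rho^*$. The Kullback–Leibler divergence between any two of the labeled distributions is therefore at most
$$2\alpha\ln\frac{1+2\alpha}{1-2\alpha}\le16\alpha^2.$$
By Fano's inequality, identifying a uniformly chosen $\rho^*$ from $N$ samples with probability $2/3$ requires
$$16\alpha^2N+\ln2\ge\tfrac23\ln|\mathcal C|.$$
Thus $N=\Omega(db/\epsilon^2)$. ∎

**Both restrictions in the model are needed.** The last proof applies to any algorithm that reads $b$ bits of $w_1$. Without smoothness, we can set $w_i=2^{1-i}$ for $2\le i\le n$. Binary search then reads $\Omega(n)$ bits of $w_1$ using coefficients in $\{-1,0,1\}$. With smoothness but with $n$-bit coefficients, binary search reads $\Omega(n)$ bits directly. In either case, a polynomial-time algorithm needs $\Omega(dn/\epsilon^2)$ samples.

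For affine weights and scores that depend only on the execution, the first of these lower bounds matches the theorem of [3], applied with $k\le n^{n+1}$ hyperplanes, up to logarithmic factors.

### 4.2 Parameterized greedy algorithms

Consider items $1,\dots,T$ and the quadratic objective
$$\Phi_w(S)=\sum_{s\le t,\ \ s,t\in S}\ell_{st}\cdot(1,w),$$
where the instance specifies integer feature vectors $\ell_{st}\in\mathbb Z^{m+1}$. The *one-pass greedy algorithm* starts with $S=\emptyset$, scans the items in order, and adds an item if doing so strictly increases $\Phi_w$.

**Proposition 4.3.** For every $(T,n)$-bounded algorithm and every $z$, there are feature vectors such that, for every $w$, the greedy algorithm selects item $t$ exactly when gate $t$ has value 1. Consequently, Theorem 4.1 holds for the greedy algorithm on $T^{O(1)}$ items, with its output taken to be whether it selects the last item.

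*Proof.* Number the gates in topological order. The gain from adding item $t$ is
$$\Big(\ell_{tt}+\sum_{s<t,\ s\in S}\ell_{st}\Big)\cdot(1,w).$$
Index the coordinates of the features by $0,\dots,m$, start with all features equal to zero, and modify them as follows.

- If gate $t$ is an input or a constant, set $\ell_{tt}[0]$ to its value.
- If gate $t$ is a NAND gate, set $\ell_{tt}[0]=2$, and subtract 1 from $\ell_{st}[0]$ for each of its two inputs $s$.
- If gate $t$ is a comparison, then whenever gate $s$ supplies a bit of $c_i$, add the signed place value of that bit to $\ell_{st}[i]$.

By induction on $t$, the gain is positive exactly when gate $t$ has value 1. The features depend only on the circuit and on $z$, so smoothness is preserved. The greedy algorithm makes the same comparisons as the circuit, together with tests of the constants 0, 1 and 2. ∎

## 5 The sample complexity of polynomial-time algorithms

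Let $N(n,d,\epsilon)$ be the least sample size with the following property. For every $(n,n)$-bounded algorithm and every $\mathcal P\subseteq[0,1]^d$, some learner attains expected utility within $\epsilon$ of the best parameter setting, with probability $2/3$, on every $(n,1)$-smooth distribution with $L\le n$. Since $n$ may be any polynomial in the input size, this covers all polynomial-time algorithms in our model.

**Corollary 5.1.** There is an absolute constant $C$ such that, for $16/n\le\epsilon\le1/24$ and $n'=\lfloor n^{1/C}\rfloor$,
$$\Omega\left(\frac{d\,R(n',n')\log n}{\epsilon^2}\right)\le N(n,d,\epsilon)\le O\left(\frac{d\,R(n^C,n^C)\log n}{\epsilon^2}\right).$$
In particular:

1. Unconditionally, $N(n,d,\epsilon)=\Omega\big(d\log^3n/(\epsilon^2\log\log n)\big)$.
2. Under Assumption 2.4, $N(n,d,\epsilon)=O(d\log^3n/\epsilon^2)$.
3. For fixed $d$ and $\epsilon$, we have $N(n,d,\epsilon)=n^{o(1)}$ if and only if, for every positive integer $a$, only finitely many dimensions $r$ are $(r^a,r^a)$-easy.
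4. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then $N(n,d,\epsilon)\ge d\,n^{\Omega(1)}/\epsilon^2$.

*Proof.* The upper bound follows from Theorem 3.1 by choosing a parameter setting that nearly maximizes the sample mean. The lower bound is Theorem 4.1 applied with $n'$ in place of both $T$ and $n$. Items 1 and 2 follow from Lemma A.2 and (2).

For item 3, the two bounds show that $N(n,d,\epsilon)=n^{o(1)}$ exactly when $R(n,n)=n^{o(1)}$. If infinitely many dimensions $r$ are $(r^a,r^a)$-easy, then $R(r^a,r^a)\ge r$ for each of them. Conversely, if $r=R(n,n)\ge n^{1/a}$ for infinitely many $n$, then each such $r$ is $(r^a,r^a)$-easy.

For item 4, exact SIVP can be solved in polynomial time with an $\mathsf{NP}$ oracle. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, it has polynomial-size circuits, so $R(n,n)\ge n^{\Omega(1)}$. ∎

The condition in item 3 is the nonuniform form of the worst-case hardness assumption underlying Ajtai's one-way function [1, 20]. It is thus equivalent to a statement about sample size that places no computational limit on the learner.

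## 6 Conclusions

On smooth inputs, the data needed to tune a combinatorial algorithm is governed by the near ties that the algorithm can find. We showed that, over the class of bounded algorithms, this is determined by the worst-case complexity of SIVP. If known lattice algorithms are nearly optimal, the answer for polynomial time is $\log^3n$ samples per parameter, up to a factor of $\log\log n$.

Two questions remain open. First, our lower bound uses coefficients of polynomial size. For coefficients in $\{-1,0,1\}$, the upper bound still holds, but we do not know whether it is tight. This is related to the gap between the $\log^2n$ bits of cancellation achieved by Karmarkar and Karp [16] and the hardness result of [27]. Second, our model excludes algorithms that multiply weights together or solve general linear programs. It would be interesting to know whether a standard hardness assumption also limits overfitting for algorithms that compare low-degree polynomials of their weights.

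## Appendix A: Helpful lemmas

**Lemma A.1** (Trevisan, Tulsiani and Vadhan [26]). Let $X$ be a finite set, let $\phi:X\to[0,1]$, let $\mathcal F$ be a family of functions $X\to\{0,1\}$, and let $\eta>0$. There is a function $h:X\to[0,1]$ such that $|\mathbb E[f\cdot(\phi-h)]|\le\eta$ for every $f\in\mathcal F$. It is obtained from the zero function in at most $\eta^{-2}$ steps, each of which adds $\pm\eta f$ for some $f\in\mathcal F$ and then clips the result to $[0,1]$.

*Proof.* If some $f$ violates the condition, add $\eta f$ with the sign of $\mathbb E[f\cdot(\phi-h)]$. This lowers $\mathbb E[(\phi-h)^2]$ by at least $2\eta^2-\eta^2=\eta^2$, and clipping cannot raise it. This quantity is nonnegative and is initially at most 1. ∎

**Lemma A.2.** Let $a$ be the constant in (F4). If $T\ge n$ and $\log T\le n^{1/(4a)}$, then
$$R(T,n)=\Omega\left(\frac{\log T\,\log n}{\log\log T}\right).$$

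*Proof.* Apply (F4) with
$$k=\left\lfloor\frac{\log T}{2a}\right\rfloor,\qquad r=\left\lfloor\frac{k\log n}{2a\log k}\right\rfloor.$$
The bounds on $T$ give $2\le k\le r\le n^{1/(2a)}$. The circuit has size at most $(2^kr)^a\le\sqrt T\sqrt n\le T$, and its approximation factor is at most $\sqrt r\,k^{ar/k}\le\sqrt n\sqrt n=n$. Hence $R(T,n)\ge r$. ∎
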